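# SYSTEMS OF GENERALIZED EQUILIBRIUM PROBLEMS, PRODUCTS OF RESOLVENTS AND NONEXPANSIVE HOMEOMORPHISMS OF THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclic system of generalized equilibrium problems is equivalent to the fixed point problem for a mapping $\Gamma$. When no step size exceeds the corresponding constant of inverse-strong monotonicity, the mappings $\Gamma$ are the finite products of firmly nonexpansive mappings. We determine their closure in the Euclidean plane, without enlarging the space: a mapping of $\mathbb R^2$ is a locally uniform limit of such products if and only if it is nonexpansive and is a locally uniform limit of orientation-preserving homeomorphisms. The proof rests on an interpolation theorem of Kirszbraun type for finite planar sets in general position. As a consequence, every $L$-Lipschitz homeomorphism of the plane is a locally uniform limit of $L$-Lipschitz diffeomorphisms. The characterization fails in $\mathbb R^n$ for every $n\ge3$.

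**Key Words and Phrases:** Systems of equilibrium problems, resolvents, firmly nonexpansive mappings, Kirszbraun's theorem, expansive motions.

**2020 Mathematics Subject Classification:** 47H09, 47H05, 47J20, 52C25.

## 1. Introduction

Let $H$ be a real Hilbert space. For $k=1,\dots,N$, let $C_k\subset H$ be nonempty, closed and convex, and let $G_k:C_k\times C_k\to\mathbb R$ satisfy Condition A of Section 2. Let $B_k:H\to H$ be inverse-strongly monotone with constant $\beta_k$, and let $\mu_k>0$. We consider the *cyclic system* of finding $z_k\in C_k$, with $z_0=z_N$, such that
$$G_k(z_k,y)+\langle B_kz_{k-1},y-z_k\rangle+\frac1{\mu_k}\langle z_k-z_{k-1},y-z_k\rangle\ge0,\quad\forall y\in C_k,\quad k=1,\dots,N.\tag{1.1}$$

**Special Cases.** (1) For $N=1$, this is the generalized equilibrium problem of Takahashi and Takahashi [24].

(2) For $N=2$ and $C_1=C_2$, it is the system introduced by Ceng, Ansari, Schaible and Yao [7].

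(3) If in addition $G_1=G_2=0$, it is the system of variational inequalities of Ceng, Wang and Yao [8].

As in [7, Proposition 2.1], the solutions of (1.1) correspond to the fixed points of
$$\Gamma=T^{G_N}_{\mu_N}(I-\mu_NB_N)\cdots T^{G_1}_{\mu_1}(I-\mu_1B_1),\tag{1.2}$$
where $T^G_\mu$ is the resolvent of $G$. In [7] the mapping $\Gamma$ is treated side by side with an arbitrary nonexpansive mapping $S$. This raises the question of how general the systems (1.1) are. *Which nonexpansive mappings are limits of mappings of the form (1.2)?*

If $\mu_k$ may approach $2\beta_k$, every $S$ is obtained trivially from $B_1=I-S$. We therefore assume that $\mu_k\le\beta_k$, which is no restriction when $B_k=0$. For $H=\mathbb R^n$ we denote the resulting set of mappings (1.2), with $N$ arbitrary, by $\mathcal G_n$. It is the set of finite products of firmly nonexpansive mappings, that is, of resolvents of maximal monotone operators.

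The closest general results need additional room. Oikhberg [20] described the linear operators of norm less than one that are products of orthogonal projections. Goujon [13] and Murari, Furuya and Schönlieb [19] recently approximated every nonexpansive mapping between Euclidean spaces by compositions of affine nonexpansive mappings and simple nonlinear layers, using intermediate spaces of larger dimension. Alexander [1] showed that every contraction of a finite subset of $\mathbb R^n$ can be carried out by a motion in $\mathbb R^{2n}$ during which no distance increases; see also [3]. The dimension $2n$ cannot be lowered, even for $n=2$, by an example of Belk and Connelly and of Cheng, Tan and Zheng; see [9].

In the given space, a limit of elements of $\mathcal G_n$ must be nonexpansive, and it must be a limit of orientation-preserving homeomorphisms. There is also an apparently much stronger restriction: each element of $\mathcal G_n$ is reached from the identity by a motion of $\mathbb R^n$ itself during which no distance increases. We prove that in the plane the first two conditions are nevertheless sufficient (Theorem 3.2), and that for $n\ge3$ they are not (Theorem 3.3). The case $n=1$ is immediate, since the firmly nonexpansive functions are the nondecreasing nonexpansive ones. We give no estimate of the number $N$ of factors.

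It follows that a Lipschitz homeomorphism of the plane can be smoothed, in the locally uniform sense, without increasing its Lipschitz constant (Corollary 3.2). This may be compared with the approximation in $W^{1,p}$, $1<p<\infty$, of Iwaniec, Kovalev and Onninen [16], and with the bi-Lipschitz approximation of Daneri and Pratelli [12], in which the constant increases.

Our main tool comes from the carpenter's rule theorem of Connelly, Demaine and Rote [11] and Streinu [23]; see also [21, 22]. That theorem unfolds a planar curve expansively. Here a two-dimensional configuration has to be unfolded to a prescribed position, and no distance may overshoot. We control this by the lengths of curves pulled taut around finitely many points. The link between taut curves and pointed graphs also appears in [2]. The principle that maximally stretched curves do not cross, when the domain has larger curvature than the target, is taken from Thurston [25] and Guéritaud and Kassel [14]. To use it, we measure the domain with a slightly spherical metric.

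## 2. Preliminaries

All limits of mappings are locally uniform. Diffeomorphisms are surjective and of class $C^\infty$, and *positive* means orientation-preserving. A planar set is in *general position* if no three of its points are collinear.

A mapping $B$ is *inverse-strongly monotone* with constant $\beta>0$ if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y$. It is *firmly nonexpansive* if this holds with $\beta=1$.

**Condition A.** For all $x,y,z\in C$:

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{t\to0^+}G(tz+(1-t)x,y)\le G(x,y)$;

(A4) $G(x,\cdot)$ is convex and lower semicontinuous.

Under this condition, for each $x\in H$ exactly one point $z=T^G_\mu x\in C$ satisfies $G(z,y)+\mu^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$, and $T_\mu^G$ is firmly nonexpansive [10].

**Lemma 2.1.** (1) *$\mathcal G_n$ is the set of finite products of firmly nonexpansive mappings of $\mathbb R^n$.*

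(2) *Let $J$ be firmly nonexpansive, let $m_\delta$ be a standard mollifier, $0<\delta<1$, and put $J_\delta=(1-\delta)\,m_\delta*J+\delta I$. Then $J_\delta\to J$ as $\delta\to0$. Each $J_\delta$ is a nonexpansive positive diffeomorphism and equals $T_1^G$ for a bifunction $G$ satisfying Condition A on $\mathbb R^n$.*

(3) *Each $\Gamma\in\mathcal G_n$ is the end of a continuous path $\Gamma_t$ starting at $I$, piecewise affine in $t$, along which every $\|\Gamma_tx-\Gamma_ty\|$ is nonincreasing.*

*Proof.* (1) The mapping $I-\mu B$ is firmly nonexpansive for $\mu\le\beta$. Conversely, a firmly nonexpansive $J$ is obtained from $C=H$, $G=0$, $B=I-J$ and $\mu=1$.

(2) Averaging preserves firm nonexpansiveness. Hence $J_\delta$ is smooth, firmly nonexpansive and strongly monotone, and so it is a positive diffeomorphism. The operator $A=J_\delta^{-1}-I$ is smooth and monotone. Take $G(x,y)=\langle Ax,y-x\rangle$.

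(3) For a firmly nonexpansive $J$, put $a=x-y$ and $b=a-(Jx-Jy)$. Since $\langle a,b\rangle\ge\|b\|^2$, the norm $\|a-tb\|$ is nonincreasing on $[0,1]$. Now use the path $(1-t)I+tJ$ for one factor after another. □

**Lemma 2.2.** *If $\langle u_i-u_j,v_i-v_j\rangle\ge0$ for all $i,j$, then some firmly nonexpansive $J$ satisfies $J(u_i+v_i)=u_i$ for all $i$.*

*Proof.* By Kirszbraun's theorem [17], the mapping $u_i+v_i\mapsto u_i-v_i$ has a nonexpansive extension $T$. Take $J=(I+T)/2$. □

For points $q_1,\dots,q_r$, call $v=(v_1,\dots,v_r)$ *expansive* if $\langle q_i-q_j,v_i-v_j\rangle\ge0$ for all $i,j$, with at least one strict inequality. We say that $v$ *preserves* $[q_i,q_j]$ if equality holds for this pair. A set of segments is *pointed* at $q_i$ if those ending at $q_i$ leave an empty angle greater than $\pi$.

**Lemma 2.3.** [23, 22] *Let $Q\subset\mathbb R^2$ be a finite set of at least three points in general position. Consider a set of segments with ends in $Q$ that is pairwise noncrossing, is pointed at every point, and omits an edge of $\operatorname{conv}Q$. Then some expansive $v$ preserves all these segments.*

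In the language of [22, 23], the segments extend to a pointed pseudo-triangulation, which becomes an expansive mechanism when the omitted edge is deleted.

**Lemma 2.4.** [6, 4] *There is a simple polygonal arc in $\mathbb R^3$ with five edges that cannot be straightened by a continuous motion through simple polygonal arcs with the same edge lengths.*

We also use two classical facts.

(T1) Every positive homeomorphism of $\mathbb R^2$ is a limit of positive diffeomorphisms [18].

(T2) A positive smooth embedding of a closed disc into $\mathbb R^2$, or a smooth embedding of a segment into $\mathbb R^3$, extends to a diffeomorphism equal to $I$ outside a compact set [15, Chapter 8].

For a finite set $Q\subset\mathbb R^2$, let $(\Omega_Q,\varrho)$ be the completion of the universal cover of $\mathbb R^2\setminus Q$ in the lifted length metric. The added points lie over $Q$ and are called *cone points*. The directions at a cone point form a line $\mathbb R$, and they project to directions in the plane by reduction modulo $2\pi$. The deck transformations fixing the point translate this line by multiples of $2\pi$.

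The space $\Omega_Q$ is a simply connected Euclidean complex with finitely many shapes of cells, and it satisfies the link condition. It is therefore CAT(0), and the following facts hold [5, Chapters I.7, II.1, II.3, II.5].

(C1) A path is a geodesic exactly when it is straight off the cone points and its two directions $\xi_1<\xi_2$ at each cone point that it passes satisfy $\xi_2-\xi_1\ge\pi$. We call $[\xi_1,\xi_2]$ its *span* there.

(C2) Two points are joined by exactly one geodesic. Hence the intersection of two geodesics is connected.

(C3) If a geodesic $\gamma$ has speed $\lambda$, then $\varrho(p,\gamma(s))^2-\lambda^2s^2$ is convex. For $p\neq\gamma(0)$, the right derivative of $\varrho(p,\gamma(s))$ at $0$ is $-\lambda\cos\alpha$, where $\alpha\in[0,\pi]$ is the Alexandrov angle between $\gamma$ and $[\gamma(0),p]$.

Let $X=\{x_1,\dots,x_r\}$ be in general position, let $h$ be a positive diffeomorphism, and put $q_i=h(x_i)$ and $Q=h(X)$. Then $h$ lifts to a homeomorphism $\tilde h:\Omega_X\to\Omega_Q$ that takes cone points to cone points. The image under $\tilde h$ of a lift of $[x_i,x_j]$ is a *lifted arc*, and the geodesic with the same ends is a *lifted string*. The projection $\sigma_{ij}$ of this geodesic does not depend on the lift. It is a polygonal path with vertices in $Q$, which we call the *string* of the pair $ij$; it is the curve $h([x_i,x_j])$ pulled taut. Denote its length by $\ell_{ij}(h)$. Lifting the curves involved gives two estimates.

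(S1) We have $\|q_i-q_j\|\le\ell_{ij}(h)\le\operatorname{length}\gamma$ whenever $h([x_i,x_j])$ can be deformed into $\gamma$ with its ends fixed and its interior avoiding $Q$.

(S2) We have $\ell_{ij}(g\circ h)\le\operatorname{length}(g\circ\sigma_{ij})$ for every positive diffeomorphism $g$.

For the rest of this section we assume that $r\ge4$, that $\operatorname{conv}X$ is the triangle $x_1x_2x_3$, and that $Q$ is also in general position. In particular, all spans of lifted strings are longer than $\pi$.

Project the plane centrally onto a sphere of radius $R$ tangent to it at the origin, and let $d$ be the resulting spherical metric on the plane. Its geodesics are the straight segments. Put $d_{ij}=d(x_i,x_j)$, and let $\angle_i(j,k)$ be the spherical angle between $[x_i,x_j]$ and $[x_i,x_k]$. We have $d_{ij}\le\|x_i-x_j\|$, and these distances and angles tend to the Euclidean ones as $R\to\infty$. Define
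$$L(h)=\max_{i\neq j}\frac{\ell_{ij}(h)}{d_{ij}}.$$
Given $\eta\in(0,1)$, we call a pair $ij$ and its string *tight* if $\ell_{ij}(h)\ge(1-\eta)L(h)d_{ij}$. The segments that make up the tight strings are called *bars*.

**Lemma 2.5.** *There is $\eta_0\in(0,1)$, depending only on $X$ and $R$, such that for $\eta\le\eta_0$ the following hold.*

(1) *The segments $[x_i,x_j]$ of the tight pairs do not cross.*

(2) *If $ij$ and $ik$ are different tight pairs, then the angle at $q_i$ between the first segments of $\sigma_{ij}$ and $\sigma_{ik}$ is less than $\angle_i(j,k)$.*

*Proof.* After scaling $h$ we have $L(h)=1$. Let $ij$ be tight and put $\lambda=\ell_{ij}/d_{ij}\in[1-\eta,1]$. Let $z(s)$, $0\le s\le d_{ij}$, run from $x_i$ to $x_j$ with unit $d$-speed. For $k\ne i,j$, put $f_k(s)=d(x_k,z(s))^2$.

Let $\psi\in(0,\pi)$ be the spherical angle at $z(s)$ between $z$ and $[z(s),x_k]$, and let $t=d(x_k,z(s))/R\in(0,\pi)$. The spherical law of cosines gives
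$$f_k''(s)=2(\cos^2\psi+t\cot t\,\sin^2\psi)<2.$$
By compactness, $f_k''\le2-4\kappa$ for some $\kappa>0$ depending only on $X$ and $R$. We require $\eta_0\le\kappa/2$.

Fix a lift $\tilde z$ of $z$, and let $\gamma:[0,d_{ij}]\to\Omega_Q$ be the corresponding lifted string, with speed $\lambda$. Call $s$ a *division point* for $k$ if $[z(s),x_k]$ contains a point of $X$ other than $x_k$. There are finitely many of these, including $0$ and $d_{ij}$.

If $a<b$ are consecutive division points, the triangle $z(a)z(b)x_k$ has no point of $X$ in its interior. It therefore lifts along $\tilde z$. Let $\tilde x_k$ be the apex of this lift, and put
$$g_k(s)=\varrho(\tilde h\tilde x_k,\gamma(s)),\qquad\varphi(s)=g_k(s)^2-f_k(s),\qquad a\le s\le b.$$
The function $g_k$ is unambiguous off the division points. Since $\lambda^2\ge1-\kappa$, it follows from (C3) that $\varphi(s)-\kappa s^2$ is convex. We claim that
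$$\varphi(s)\le-\kappa(s-a)(b-s),\qquad a\le s\le b.\tag{2.1}$$

It suffices to show that $\varphi\le0$ at $a$ and $b$. We use induction on the Euclidean distance of $x_k$ from the line $x_ix_j$. If $a=0$, then $g_k(a)=\ell_{ik}\le d_{ik}$. If $a>0$, the side $[z(a),x_k]$ contains exactly one further point $x_m$ of $X$. This point is closer to the line, and $a$ is not a division point for $m$. Following the lifted side, we obtain
$$g_k(a)\le g_m(a)+\ell_{mk}\le d(z(a),x_m)+d_{mk}=d(z(a),x_k).$$
The same argument applies at $b$, and (2.1) follows.

(1) Suppose that $[x_k,x_m]$ crosses $[x_i,x_j]$ at $z(s)$. By general position, $s$ is a division point neither for $k$ nor for $m$. The two apexes are the ends of a lift of $[x_k,x_m]$. So (2.1) gives
$$\ell_{km}\le g_k(s)+g_m(s)\le d_{km}-\kappa',$$
where $\kappa'>0$ depends only on $X$ and $R$. If $\eta_0d_{km}<\kappa'$, the pair $km$ is not tight.

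(2) Use the first interval $[0,b]$ for $k$, and put $\lambda'=\ell_{ik}/d_{ik}\in[1-\eta,1]$. Then $\varphi(0)\ge-2\eta d_{ik}^2$ and $\varphi(b)\le0$. Let $\alpha$ be the Alexandrov angle between the two lifted strings at $\gamma(0)$. By (C3) and the convexity of $\varphi(s)-\kappa s^2$,
$$2d_{ik}\big(\cos\angle_i(j,k)-\lambda\lambda'\cos\alpha\big)=\varphi'(0^+)\le\frac{2\eta d_{ik}^2}{b}-\kappa b.$$
Since $|1-\lambda\lambda'|\le2\eta$, we get $\cos\alpha>\cos\angle_i(j,k)$ if $\eta_0$ is small enough. The angle in the plane is at most $\alpha$. □

We say that two geodesics of $\Omega_Q$ *cross* at $w$ in either of the following cases.

- The point $w$ is not a cone point, and they pass through it transversally.
- The point $w$ is a cone point, and one of them has a span $[\xi_1,\xi_2]$ at $w$. The other has a direction in $(\xi_1,\xi_2)$, and it either ends at $w$ or has its second direction outside $[\xi_1,\xi_2]$.

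An *exterior sheet* of $\Omega_Q$ is a component $E$ of the preimage of $\mathbb R^2\setminus\operatorname{conv}Q$. Its boundary $\partial E$ covers the boundary of $\operatorname{conv}Q$. At each cone point of $\partial E$, the sheet fills an interval of directions of length between $\pi$ and $2\pi$. Thus $\partial E$ is a geodesic line.

Let $E'$ be an exterior sheet of $\Omega_X$. Since $h$ is proper, $\tilde h$ maps the part of $E'$ lying over the outside of a large disc into a single exterior sheet $E$. For each cone point $\tilde x\in\partial E'$, we call $\tilde h\tilde x$ *accessible* from $E$.

**Lemma 2.6.** *Let $\eta\le\eta_0$. No two tight lifted strings cross. If $p$ is accessible from $E$, then no geodesic ray that starts at $p$ and eventually stays in $E$ crosses a tight lifted string.*

*Proof.* Each geodesic in question has a companion. For a lifted string it is the lifted arc. For the ray it is the image under $\tilde h$ of a straight ray in $E'$ starting at $\tilde x$. By Lemma 2.5(1), two different companions in question can meet only at cone points.

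Suppose that two of the geodesics cross at $w$. They have no common direction there, so by (C2) they have no other common point. Remove from the plane small open discs about the points of $Q$ and the outside of a large disc. The preimage $\Sigma$ of what remains is a simply connected surface. Its boundary components correspond to the cone points and the exterior sheets.

Cut off the ends of the two geodesics, and replace each passage through a cone point by a small circular arc in $\Sigma$ over the span. If both pass through $w$, use different radii there. We obtain two paths in $\Sigma$ that meet exactly once, transversally, and end on four different boundary components.

Since $\Sigma$ is simply connected, the intersection number modulo $2$ of such paths depends only on these four components. Hence the companions also meet in $\Sigma$, which is a contradiction. □

**Proposition 2.1.** *Let $\varepsilon>0$. If $R$ is large enough, depending only on $X$ and $\varepsilon$, and $\eta=\min\{\eta_0,1/R\}$, then every $h$ as above has one of the following properties.*

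(a) *Some positive isometry $U$ satisfies $\|q_i/L(h)-Ux_i\|<\varepsilon$ for all $i$.*

(b) *Some expansive $v$ preserves all the bars.*

*Proof.* Again let $L(h)=1$. By Lemma 2.6 the bars do not cross. We first show that they are pointed at each $q_i$.

Suppose that a tight string passes through $q_i$. At a cone point $w$ over $q_i$, choose a shortest span $[\xi_1,\xi_2]$ of a tight lifted string. No tight lifted string has a direction in $(\xi_1,\xi_2)$ at $w$. Indeed, by minimality its second direction, if it had one, would lie outside $[\xi_1,\xi_2]$, and the two would cross. So this span is an empty angle greater than $\pi$.

Suppose instead that no tight string passes through $q_i$. Then every bar at $q_i$ is the first segment of a tight string starting there. If the bars were not pointed, three of them would form angles with sum $2\pi$. By Lemma 2.5(2), three directions at $x_i$ would form angles with sum greater than $2\pi$, which is impossible.

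By Lemma 2.3, property (b) holds unless every edge of $\operatorname{conv}Q$ is a bar. We assume the latter and prove (a).

Let $w$ be a cone point on the boundary of an exterior sheet $E$, and let $E$ fill the directions $(0,\omega)$ at $w$. The exterior angle is now the only empty angle greater than $\pi$ at the vertex below $w$. So the preceding argument, together with deck transformations, gives the following alternative.

(∗) Either some tight lifted string has span $[0,\omega]$ at $w$, or none passes through $w$ and tight lifted strings end at $w$ with each of the directions $0$ and $\omega$.

Next, we show that every point $p$ accessible from $E$ lies on $\partial E$. If it does not, follow a geodesic from $p$ to $\partial E$ up to its first point $w$ on $\partial E$.

If $w$ is not a cone point, continue straight into $E$. This ray crosses a tight lifted string containing the edge through $w$.

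If $w$ is a cone point, the direction $\xi$ of $[w,p]$ lies outside $[0,\omega]$, and by symmetry we may assume that $\xi>\omega$. Continue into $E$ in a direction $\xi_0\in(0,\omega-\pi)$. This gives a geodesic ray with span $[\xi_0,\xi]$, and by (∗) it crosses a tight lifted string having the direction $\omega$.

Both cases contradict Lemma 2.6, so $p\in\partial E$. Moreover, no tight lifted string passes through $p$. Otherwise, by (∗), one of them would cross the rays from $p$ into $E$.

Each side of the triangle $x_1x_2x_3$ has a lift on the boundary of an exterior sheet. The images of its two ends are accessible from the same $E$. We conclude that $q_1,q_2,q_3$ are vertices of $\operatorname{conv}Q$ through which no tight string passes, and that each of $\sigma_{12},\sigma_{23},\sigma_{31}$ lifts to a piece of a line $\partial E$.

For $i=1,2,3$, let $\alpha_i$ be the interior angle of $\operatorname{conv}Q$ at $q_i$, and let $\theta_i$ be the angle of the spherical triangle at $x_i$. The two edges of $\operatorname{conv}Q$ at $q_i$ are the first segments of tight strings $\sigma_{ij}$ and $\sigma_{ik}$. Hence Lemma 2.5(2) gives
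$$\alpha_i<\angle_i(j,k)\le\theta_i.\tag{2.2}$$
On the other hand,
$$\alpha_1+\alpha_2+\alpha_3=\pi+\zeta,\qquad\theta_1+\theta_2+\theta_3=\pi+\zeta_R,$$
where $\zeta\ge0$ is the total turning of the boundary of $\operatorname{conv}Q$ at its other vertices, and $\zeta_R\to0$ as $R\to\infty$. By (2.2), we have $\zeta<\zeta_R$ and $\theta_i-\angle_i(j,k)<\zeta_R$. For large $R$ the last inequality forces $\{i,j,k\}=\{1,2,3\}$, because the remaining points of $X$ lie in the interior of the triangle.

Thus $\sigma_{12},\sigma_{23},\sigma_{31}$ are tight, and so they do not pass through $q_1,q_2,q_3$. They are therefore the three pieces into which these points divide the boundary of $\operatorname{conv}Q$. Each turns by less than $\zeta_R$, whence
$$\|q_i-q_j\|\ge(1-1/R)\,d_{ij}\cos\zeta_R,\qquad 1\le i<j\le3.$$
In addition, $\|q_i-q_j\|\le\|x_i-x_j\|$ for all pairs.

A nonexpansive mapping of $X$ that is isometric on $\{x_1,x_2,x_3\}$ is the restriction of an isometry. Indeed, if $x$ lies in the triangle and $\|y-x_i\|\le\|x-x_i\|$ for $i=1,2,3$, then $y=x$. By compactness, for large $R$ some isometry $U$ satisfies $\|q_i-Ux_i\|<\varepsilon$ for all $i$.

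Finally, we show that $U$ is positive. We may take $\varepsilon$ so small that the triangle $q_1q_2q_3$ is oriented like $Ux_1,Ux_2,Ux_3$ and contains $q_4$ in its interior. The function $\arg(y-q_4)$ has a continuous branch on $\Omega_Q$ off the cone points over $q_4$. Hence the loop $\sigma_{12}\sigma_{23}\sigma_{31}$ has the same winding number about $q_4$ as the image under $h$ of the loop $x_1x_2x_3x_1$. Since $h$ is positive, so is $U$. □

## 3. Main Results

Kirszbraun's theorem interpolates data by a nonexpansive mapping when distances do not increase. Our first theorem interpolates planar data by a product of resolvents when taut lengths decrease.

**Theorem 3.1.** *Let $X\subset\mathbb R^2$ be a nonempty finite set in general position, and let $h$ be a positive diffeomorphism of $\mathbb R^2$. Suppose that for all distinct $x,x'\in X$ the curve $h([x,x'])$ can be deformed, with its ends fixed and its interior avoiding $h(X)$, into a curve of length less than $\|x-x'\|$. Then some $\Gamma\in\mathcal G_2$ coincides with $h$ on $X$.*

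*Proof.* By (T2), we may change $h$ outside a disc containing $X$ so that $h=\frac34I$ outside a compact set. Choose unit vectors $e_1,e_2,e_3$ at mutual angles $2\pi/3$, none of them parallel to a segment joining two points of $X$. Add the points $x_i=te_i$, $i=1,2,3$, to $X$.

For large $t$, the enlarged set $X=\{x_1,\dots,x_r\}$ is in general position, its convex hull is $x_1x_2x_3$, and the given deformations avoid the new image points. The image of a new segment $[x_i,x_j]$ has length at most $\frac34\|x_i-x_j\|+O(1)$. So by (S1) we can fix $t$ and $\theta\in(0,1)$ such that
$$\ell_{ij}(h)<\theta^2\|x_i-x_j\|\quad(i\ne j),\qquad h(x_i)=\tfrac34x_i\quad(i\le3).$$
The set $h(X)$ need not be in general position. Dilate it slightly and then perturb it by a much smaller amount. This is achieved by a diffeomorphism with Lipschitz constant close to $1$, and by Lemma 2.2 it is undone on the points by a firmly nonexpansive mapping. In view of (S2), we may thus assume that the points $q_i^0=h(x_i)$ are in general position and that
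$$\ell_{ij}(h)<\theta^2\|x_i-x_j\|\quad(i\ne j),\qquad\|q_i^0-q_j^0\|\ge\tfrac34\|x_i-x_j\|\quad(i,j\le3).\tag{3.1}$$

Choose $\varepsilon>0$ so small that, whenever $\nu\in[\frac34,\theta]$ and $\|y_i-x_i\|<\varepsilon$, the points $u_i=\nu y_i$ satisfy
$$\langle u_i-u_j,(x_i-u_i)-(x_j-u_j)\rangle\ge0,\quad\forall i,j.\tag{3.2}$$
This is possible because the left side is $\nu(1-\nu)\|x_i-x_j\|^2+O(\varepsilon)$. Now fix $R$ and $\eta$ as in Proposition 2.1, with $R$ so large that $L(h)<\theta^2$.

Let $\mathcal K$ be the set of configurations $q=(q_1,\dots,q_r)$ such that
$$\|q_i^0-q_j^0\|\le\|q_i-q_j\|\le\|x_i-x_j\|,\quad\forall i,j.$$
It is compact up to translations. By (3.1), the points $q_1,q_2,q_3$ are not collinear for $q\in\mathcal K$.

We normalize an expansive $v$ by adding an infinitesimal rigid motion and scaling, so that $v_1=0$, $v_2$ is parallel to $q_2-q_1$, and $\max_i\|v_i\|=1$. Then
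$$\sum_{i<j}\langle q_i-q_j,v_i-v_j\rangle\ge c\tag{3.3}$$
for some $c>0$ independent of $q\in\mathcal K$ and $v$. Otherwise compactness would give a normalized $v$ for which every term vanishes. This forces $v_2=0$, then $v_3=0$, and then $v=0$, a contradiction.

Fix a small $\tau>0$ and put $h_0=h$. Suppose that $h_k$ has been constructed and that $q=q^k=h_k(X)$ is in general position and belongs to $\mathcal K$. If $h_k$ has property (a) of Proposition 2.1, we stop. Otherwise, we take a normalized $v$ as in (b).

Adding a small positive multiple of $q$ to $v$ and then perturbing, we find $w$ such that $\|w_i-v_i\|\le\tau$, the configuration $q^{k+1}=q+\tau w$ is in general position, and
$$\langle q_i-q_j,w_i-w_j\rangle>0,\quad i\ne j.$$
All distances increase from $q^k$ to $q^{k+1}$. By Lemma 2.2, there is a firmly nonexpansive $J_k$ with
$$J_kq_i^{k+1}=q_i^k,\quad\forall i.\tag{3.4}$$

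Let $\chi$ be a fixed smooth function with $\chi(0)=1$, supported in a disc about $0$ of radius less than $\frac12\min_{i\ne j}\|q_i^0-q_j^0\|$. Put
$$V(y)=\sum_i\chi(y-q_i)w_i,\qquad h_{k+1}=(I+\tau V)\circ h_k.$$
Then $\|V'\|\le M$, where $M$ does not depend on $k$ or on $\tau\le1$. We take $\tau M\le\eta$, so that $h_{k+1}$ is a positive diffeomorphism with $h_{k+1}(X)=q^{k+1}$.

We now estimate $L(h_{k+1})$. Let $[q_a,q_b]$ be a bar with unit direction $e$. Integrating along it, we see that its image under $I+\tau V$ has length
$$\int\|e+\tau V'e\|\le\int\Big(1+\tau\langle e,V'e\rangle+\frac{\tau^2M^2}2\Big)=\Big(1+\frac{\tau^2M^2}2\Big)\|q_b-q_a\|+\tau\langle e,w_b-w_a\rangle.$$
Since $v$ preserves the bar, the last term is at most $2\tau^2$. By (S2), the length of a tight string therefore grows by a factor of at most $1+M'\tau^2$, with $M'$ independent of $k$ and $\tau$. For every other pair,
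$$\ell_{ij}(h_{k+1})\le(1+\tau M)(1-\eta)L(h_k)d_{ij}\le L(h_k)d_{ij}.$$
Consequently,
$$L(h_{k+1})\le(1+M'\tau^2)L(h_k).\tag{3.5}$$

On the other hand, put $W(q)=\sum_{i<j}\|q_i-q_j\|^2$. For small $\tau$, (3.3) gives
$$W(q^{k+1})\ge W(q^k)+2\tau\sum_{i<j}\langle q_i-q_j,w_i-w_j\rangle\ge W(q^k)+c\tau.\tag{3.6}$$
Put $K=W(x_1,\dots,x_r)/(c\tau)$, and let $\tau$ be so small that also
$$(1+M'\tau^2)^{K+1}L(h_0)\le\theta^2.$$
For each $k\le K+1$ that is reached, (3.5) gives $L(h_k)\le\theta^2<1$, and hence $q^k\in\mathcal K$. Then (3.6) gives $k<K$. So the construction stops at some $k<K$.

At this index, $L=L(h_k)$ lies in $[\frac34,\theta^2]$, and $q_i^k=L\,Uy_i$ with $\|y_i-x_i\|<\varepsilon$. Put $u_i=(L/\theta)y_i$. By (3.2) and Lemma 2.2, a firmly nonexpansive $J$ maps each $x_i$ to $u_i$.

Furthermore, $q_i^k=\theta O_\phi u_i+p$ for a vector $p$ and a rotation $O_\phi$ through an angle $\phi$. For large $m$ we have $\theta^{1/m}\le\cos(\phi/m)$, which means that $\theta^{1/m}O_{\phi/m}$ is firmly nonexpansive. So is every translation. Hence the mapping $Ty=\theta O_\phi y+p$ belongs to $\mathcal G_2$. By (3.4), the product $\Gamma=J_0J_1\cdots J_{k-1}TJ$ satisfies $\Gamma x_i=q_i^0$ for all $i$. □

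We can now describe the closure of $\mathcal G_2$.

**Theorem 3.2.** *For a mapping $S:\mathbb R^2\to\mathbb R^2$, the following statements are equivalent, all limits being locally uniform.*

(1) *$S$ is a limit of mappings (1.2) with $\mu_k\le\beta_k$ for all $k$.*

(2) *$S$ is a limit of products $T_1^{G_N}\cdots T_1^{G_1}$, where the $G_k$ satisfy Condition A on $\mathbb R^2$.*

(3) *$S$ is a limit of nonexpansive orientation-preserving diffeomorphisms.*

(4) *$S$ is nonexpansive and is a limit of orientation-preserving homeomorphisms.*

*Proof.* Composition of nonexpansive mappings is continuous. Hence Lemma 2.1 shows that (1) and (2) are equivalent and imply (3). Clearly (3) implies (4).

Assume (4). Let $X$ be a nonempty finite set in general position, let $\theta\in(0,1)$, and put $Y=S(X)$. Choose $\rho>0$ so that the closed discs of radius $\rho$ about the points of $Y$ are disjoint, and let $\delta>0$ satisfy $\theta\rho<\rho-5\delta$. By (T1), some positive diffeomorphism $h$ satisfies $\|h-S\|<\delta$ on $\operatorname{conv}X$. Let $\chi:\mathbb R^2\to[0,1]$ be Lipschitz, equal to $1$ within distance $2\delta$ of $Y$, and equal to $0$ at distance at least $3\delta$ from $Y$.

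For distinct $x,x'\in X$, let $\gamma$ and $\sigma$ be the restrictions of $h$ and $S$ to $[x,x']$, and put
$$\gamma_u=\gamma+u\,(1-\chi\circ\sigma)(\sigma-\gamma),\qquad0\le u\le1.$$
Every point moved by this deformation stays farther than $\delta$ from $Y$, whereas $h(X)$ lies within $\delta$ of $Y$. So the deformation fixes the ends, and the interior of the curve avoids $h(X)$. The curve $\gamma_1$ is Lipschitz. At each parameter it either coincides with $\sigma$ or lies within $4\delta$ of $Y$.

For small $\varepsilon>0$, let $g$ be a positive diffeomorphism that is radial on each of the discs of radius $\rho$ and equals $I$ elsewhere. We choose it to be a homothety of ratio $\varepsilon$ on each concentric disc of radius $4\delta$, and to have Lipschitz constant at most $\rho/(\rho-5\delta)$. Since $S$ is nonexpansive,
$$\operatorname{length}(g\circ\gamma_1)\le\frac{\rho}{\rho-5\delta}\|x-x'\|+\varepsilon\operatorname{length}\gamma_1.$$
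Hence, for small $\varepsilon$, the diffeomorphism $\theta\,(g\circ h)$ satisfies the hypothesis of Theorem 3.1. We obtain $\Gamma\in\mathcal G_2$ with $\|\Gamma x-\theta Sx\|<\delta$ for all $x\in X$.

Letting $\delta\to0$ and $\theta\to1$, we approximate $S$ on $X$ as closely as we wish. Every disc has arbitrarily fine finite nets in general position, and both $S$ and $\Gamma$ are nonexpansive. Therefore (1) holds. □

The two theorems have the following consequences.

**Corollary 3.1.** *Let $C\subset\mathbb R^2$ be compact and convex with nonempty interior. Every injective, orientation-preserving nonexpansive mapping $S:C\to\mathbb R^2$ is a uniform limit on $C$ of finite products of resolvents of bifunctions satisfying Condition A on $\mathbb R^2$.*

*Proof.* By the Schoenflies theorem, $S$ extends to a positive homeomorphism $\Phi$ of the plane. Let $P_C$ be the metric projection onto $C$. The nonexpansive mapping $S\circ P_C$ is the limit of the positive homeomorphisms $\Phi\circ(P_C)_\delta$, so Theorem 3.2 applies. □

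**Corollary 3.2.** *Every $L$-Lipschitz homeomorphism of $\mathbb R^2$ is a locally uniform limit of $L$-Lipschitz diffeomorphisms.*

*Proof.* Divide by $L$, compose with a reflection if necessary, and use the implication (4)$\Rightarrow$(3). □

**Corollary 3.3.** *Let $h$ be a positive diffeomorphism of $\mathbb R^2$ with Lipschitz constant less than $1$, and let $x_1,\dots,x_r$ be in general position. Then the points $x_i$ can be carried to the points $h(x_i)$ by a piecewise linear motion within the plane during which no distance increases.*

*Proof.* Combine Theorem 3.1 with Lemma 2.1(3). □

The restriction to the plane in Theorem 3.2 is necessary.

**Theorem 3.3.** *For every $n\ge3$ there is a nonexpansive orientation-preserving diffeomorphism of $\mathbb R^n$ that is not a limit of elements of $\mathcal G_n$.*

*Proof.* Parametrize the arc of Lemma 2.4 by arc length as $\gamma:K\to\mathbb R^3$. Here $K$ is a segment of the first coordinate axis, and the vertices correspond to points $0=a_0,a_1,\dots,a_5$ of $K$. Put
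$$S(u,w)=(\gamma(P_Ku),w),\qquad(u,w)\in\mathbb R^3\times\mathbb R^{n-3}.$$
It suffices to show that $S$ is a limit of nonexpansive positive diffeomorphisms but not of elements of $\mathcal G_n$.

For the first assertion we may take $n=3$. By rounding the corners and shrinking slightly, we approximate $\gamma$ by smooth embeddings with speed less than $1$. Extend one of them to a diffeomorphism $\Phi$ as in (T2). For a closed ball $D$ about the origin, consider the positive diffeomorphisms
$$\Psi_\delta=\Phi\circ(P_K)_\delta\circ(P_D)_\delta.$$

Outside a fixed large ball, the derivative of $(P_D)_\delta$ has norm at most $1/\operatorname{Lip}\Phi$ for small $\delta$. Inside that ball, $\Phi$ is evaluated within $O(\delta)$ of $K$, and the derivative of $(P_K)_\delta$ is $\operatorname{diag}(t,0,0)+\delta I$ with $0\le t\le1$. Thus $\|\Psi_\delta'\|\le1$ everywhere for small $\delta$. Now let $\delta\to0$, let $D$ exhaust the space, and let $\Phi|_K\to\gamma$.

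For the second assertion, call $z:\mathbb R^n\to\mathbb R^n$ *intermediate* if $z(0)=0$ and
$$\|Sx-Sy\|\le\|z(x)-z(y)\|\le\|x-y\|,\quad\forall x,y.$$
Such a mapping is isometric on each set $\{u\}\times\mathbb R^{n-3}$. Hence $z(u,w)=z(u,0)+O_uw$ for a linear isometric embedding $O_u$. Since $\|z(u,w)-z(0,w)\|\le\|u\|$ for all $w$, we have $O_u=O_0$. Since
$$\|z(u,0)-O_0w\|^2\le\|u\|^2+\|w\|^2,\quad\forall w,$$
the vector $z(u,0)$ is orthogonal to the range of $O_0$. Therefore $z(K)$ lies in a three-dimensional subspace. It is a simple polygonal arc with the same edge lengths as $\gamma$.

Let $M(z)$ be the Gram matrix of $z(a_1),\dots,z(a_5)$. By the Arzelà–Ascoli theorem, these matrices form a compact set $Z$. Write $Z=Z_0\cup Z_1$, according to whether the arc can or cannot be straightened in three-dimensional space. The simple arcs with given edge lengths form a manifold, whose path components are open. It follows that $Z_0$ and $Z_1$ are disjoint compact sets, at some distance $\Delta>0$. We have $M(I)\in Z_0$ and $M(S-S(0))\in Z_1$.

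Suppose that $\Gamma_k\in\mathcal G_n$ and $\Gamma_k\to S$. For large $k$, the path from $I$ to $\Gamma_k$ given by Lemma 2.1(3) contains, after a translation, a mapping $z_k$ with $z_k(0)=0$ and $\operatorname{dist}(M(z_k),Z_0)=\Delta/2$. It satisfies
$$\|\Gamma_kx-\Gamma_ky\|\le\|z_k(x)-z_k(y)\|\le\|x-y\|,\quad\forall x,y.$$
A subsequence therefore converges to an intermediate mapping $z$ with $\operatorname{dist}(M(z),Z_0)=\Delta/2$. Then $M(z)\notin Z$, which is a contradiction. □
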